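\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newcommand{\pa}{\operatorname{pa}}
\newcommand{\In}{\operatorname{In}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\bt}{\mathbf{t}}

\title{A Complete Set of Shannon-type Inequalities for Networks with Cycles}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The linear programming (LP) bound is the standard computable outer bound for multi-source network coding on acyclic networks. On a network with cycles, a converse may also use the order in which symbols are sent. There is then one LP bound for every number of time steps, and a converse must hold for all of them. We consider noiseless networks with independent sources, directed or undirected links of positive capacity, and demands that are connected to their sources. We show that the closure of the union of all their time-expanded LP bounds is given by one explicit linear program, of size singly exponential in the numbers of sources and links. Thus the best outer bound that Shannon-type inequalities on the sources and transmitted symbols can prove is a computable polyhedron. The result follows from a finite description of the Shannon-type inequalities that hold in a causal functional dependence structure with independent sources, whatever the number and order of transmissions.
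\end{abstract}

\section{Introduction}

Most converse theorems in network coding combine Shannon-type inequalities with the functional dependencies imposed by the network. Yeung's framework \cite{Yeu97} makes this process mechanical. For an acyclic network it yields the LP bound \cite{Yeu08}, which has one random variable for each source and edge. Thakor, Chan and Grant \cite{TCG17} determined which entropies and elemental inequalities remain necessary under a given finite set of functional dependencies, with the aim of making this bound easier to compute.

A network with cycles has no fixed finite set of variables. It is modelled by unrolling it over $T$ time steps \cite{ACLY00}, and a converse has to hold for every $T$. One can keep a single variable for the whole transcript of each edge and impose relations among the transcripts. Informational dominance \cite{HKL06}, progressive $d$-separation \cite{KS06} and functional dependence bounds \cite{TGC16} provide such relations. However, Harvey, Kleinberg, Nair and Wu \cite{HKNW07} exhibited a code that appears valid but violates causality, and they needed a new inequality to exclude it. Blasiak and Kleinberg \cite{BK10} studied such constraints systematically and identified their enumeration for general graphs as an open problem. To our knowledge, it was not known whether even the Shannon-type constraints are finitely generated, or whether the resulting outer bound is computable.

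In this paper we settle both questions for noiseless networks with independent sources. We give one linear program that is equivalent to the whole sequence of time-expanded programs. Its additional variables are causally conditioned entropies in the sense of Massey and Kramer \cite{Mas90,Kra98}. These quantities and their conservation law \cite{MM05} are well known, as are many inequalities for them in feedback loops \cite{DSO13}. The new result is completeness under the network constraints: no Shannon-type argument on the time-expanded network proves more. The constraints are a real obstacle. They must hold exactly for each $T$, and we show that independence constraints cannot in general be exchanged with the limit in $T$.

Section \ref{sec:back} defines causal functional dependence structures and the time-expanded bounds. Section \ref{sec:main} gives the inequalities, reduces their variables, and states Theorems \ref{thm:cone} and \ref{thm:net}. These are proved in Sections \ref{sec:pf1} and \ref{sec:pf2}. Section \ref{sec:app} contains applications and open problems.

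\section{Background}\label{sec:back}

\subsection{Polymatroids}

For a set function $H$ with $H(\emptyset)=0$, write
\begin{align*}
H(A|C)&=H(A\cup C)-H(C),\\
I(A;B|C)&=H(A|C)-H(A|B\cup C).
\end{align*}
Singletons are written without braces. The function is a \emph{polymatroid} if
\begin{equation}\label{eq:elem}
H(x|C)\ge0,\qquad I(x;y|C)\ge0
\end{equation}
for all sets $C$ and distinct $x,y\notin C$. We say that $A$ is a function of $C$ if $H(A|C)=0$.

We will use principal extensions \cite{Lov83}. Given a polymatroid $H$, a set $Y$ and a number $a\ge0$, the rule
\begin{equation}\label{eq:ext}
H(C\cup z)=\min\{H(C)+a,\ H(C\cup Y)\}
\end{equation}
extends $H$ to a polymatroid with a new element $z$. This element is a function of $Y$, and $H(z)\le a$. If $H(Y|C)\le a$, then $Y$ is a function of $C\cup z$.

\subsection{Causal functional dependence structures}

\begin{definition}[Structure and schedule]
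A \emph{causal structure} consists of disjoint, finite, nonempty sets $S$ of \emph{sources} and $E$ of \emph{edges}, with a set of \emph{parents} $\pa(e)\subseteq N\setminus e$ for each edge, where $N=S\cup E$. The graph on $N$ with arcs $p\to e$ for $p\in\pa(e)$ may have cycles.

A \emph{schedule} is a word $\omega=\omega_1\cdots\omega_n$ over $E$. Its variables are $V_\omega=S\cup\{1,\dots,n\}$, where $t$ is a \emph{message} on the edge $\omega_t$. The \emph{inputs} of $t$ are the sources in $\pa(\omega_t)$ and the messages $u<t$ with $\omega_u\in\pa(\omega_t)$.

Let $\Gamma_\omega$ be the cone of polymatroids on $V_\omega$ in which every message is a function of its inputs and $H(S)=\sum_{\sigma\in S}H(\sigma)$.
\end{definition}

For $D\subseteq N$ put
\[
D^t=(D\cap S)\cup\{u\le t:\omega_u\in D\}.
\]

\begin{definition}[Pattern and profile]
A \emph{pattern of order} $r\in\{0,1,2\}$ is a chain $D_1\supseteq\dots\supseteq D_{r+1}$ of subsets of $N$ that all contain the same sources. Patterns of orders $0,1,2$ are written $D$, $(P,D)$ and $(P,Q,D)$. The \emph{profile} $(h,\rho)$ of a set function $H$ on $V_\omega$ is given by
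\begin{align*}
h(D)&=H(D^n),\\
\rho_e(P,D)&=\sum_{t:\,\omega_t=e}H(t\,|\,P^{t-1}\cup D^n)
\end{align*}
for all $D\subseteq N$, all patterns $(P,D)$ and all edges $e\in P$.
\end{definition}

Thus $h$ records the entropies of sources and complete transcripts. The number $\rho_e(P,D)$ is the entropy of $e$ given the past of $P$ and the whole of $D$.

An \emph{embedding} $\iota:\omega\to\omega'$ identifies $\omega$ with a subsequence of $\omega'$ and fixes the sources. If $H\in\Gamma_\omega$, then $(\iota_*H)(C)=H(\iota^{-1}C)$ belongs to $\Gamma_{\omega'}$ and has the same profile. Any two schedules embed in their concatenation. Hence the profiles of all members of all the cones $\Gamma_\omega$ form a convex cone, which we denote by $\mathcal P$.

\subsection{Time-expanded LP bounds}\label{sec:net}

A \emph{network} is a finite directed graph without loops, with edge set $E$ partitioned into \emph{links}. A directed link is one edge, and an undirected link is a pair of opposite edges. Link $\ell$ has capacity $c_\ell>0$. Each source is available at some nodes and demanded at some nodes. We assume that every node demanding a source can be reached from a node where that source is available.

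Let $\In(v)$ consist of the sources available at $v$ and the edges entering $v$. Setting $\pa(e)=\In(v)$ for each edge $e$ leaving $v$ gives a causal structure.

The \emph{$T$-step LP bound} $\R_T$ is the set of nonnegative rate vectors $(R_\sigma)$ for which some polymatroid $H$ on $S\cup(E\times\{1,\dots,T\})$ satisfies the following.
\begin{itemize}
\item $H(S)=\sum_\sigma H(\sigma)$, and $H(\sigma)\ge TR_\sigma$ for all $\sigma$.
\item Each symbol $(e,u)$ is a function of the sources in $\pa(e)$ and the symbols $(f,u')$ with $f\in\pa(e)$ and $u'<u$.
\item $\sum_{e\in\ell}H((e,u))\le c_\ell$ for every link $\ell$ and time $u$.
\item A source demanded at $v$ is a function of the sources available at $v$ and all symbols entering $v$.
\end{itemize}
A rate inequality has a Shannon-type proof for every $T$ exactly when it holds on $\bigcup_T\R_T$.

\section{Main results}\label{sec:main}

The cone $\mathcal P$ is not generated by schedules of bounded length, even for a cycle of two edges.

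\begin{proposition}\label{prop:two}
Let $S=\{W,Z\}$, $E=\{X,Y\}$, $\pa(X)=\{W,Y\}$ and $\pa(Y)=\{Z,X\}$. Put $\delta=I_h(X;W)+I_h(Y;Z)$. If $\omega$ has length $n$, then $h(X)\le n\delta$ on $\Gamma_\omega$. However, the closure of $\mathcal P$ contains a point with $\delta=0$ and $h(X)=1$.
\end{proposition}
\begin{IEEEproof}
Since $X^t$ is a function of $W$ and $Y^{t-1}$, we have $H(X^t)\le\delta+H(Y^{t-1})$. The symmetric inequality also holds, and induction gives the first claim.

For the second, let $W$ and $Z$ consist of $T$ independent fair bits each. Send $x_i=w_i\oplus y_{i-1}$ and $y_i=z_i\oplus x_i$ alternately, with $y_0=0$. Then $h(X)=T$ and $\delta=1$. Divide the profile by $T$ and take a limit point.
\end{IEEEproof}

So imposing $\delta=0$ on every schedule gives a smaller cone than imposing it in the limit. We will see that the constraints of a network behave better.

\begin{definition}[The cone $\K$]
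Let $\K$ be the set of all $(h,\rho)$ satisfying:
\begin{itemize}
\item[(K1)] $h$ is a polymatroid on $N$ and $h(S)=\sum_\sigma h(\sigma)$;
\item[(K2)] $\sum_{e\in P\cap E}\rho_e(P,D)=h(P)-h(D)$;
\item[(K3)] $\rho_e(P,D)\ge\rho_e(P',D')\ge0$ if $P\subseteq P'$ and $D\subseteq D'$;
\item[(K4)] $\rho_e(P,D)=0$ if $e\in D$ or $\pa(e)\subseteq P$.
\end{itemize}
\end{definition}

We have $\mathcal P\subseteq\K$. Indeed, (K2) is the chain rule, (K3) holds because conditioning reduces entropy, and (K4) follows from the functional dependencies.

In \cite{TCG17}, functional dependencies reduce the coordinates to the closed sets. We need a version that also accounts for causality and independence. For $\alpha\subseteq S$ and $D\subseteq N$, let $O_\alpha(D)$ be the set of elements of $N$ reached from $\alpha\setminus D$ by directed paths avoiding $D$, including paths of length zero. Put
\[
D[\alpha]=N\setminus O_\alpha(D).
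\]

\begin{definition}[Classes and reduced patterns]
Let $\pi=(D_1,\dots,D_{r+1})$ be a pattern.
\begin{itemize}
\item The \emph{level} of an edge is the largest $j$ such that it lies in $D_j$, or $0$ if there is none.
\item A source $\sigma$ \emph{feeds $e$ at level $j$} if $e\in D_j$ and $\pa(e)$ meets $O_\sigma(D_j)$.
\item The \emph{classes} of $\pi$ are the classes of the equivalence relation on $S\setminus D_1$ generated by feeding a common edge at a common level.
\item An edge of level $j\in\{1,\dots,r\}$ is \emph{active} if some source feeds it at level $j$. All such sources lie in one class, called the class of the edge.
\end{itemize}
For a class $\alpha$, put $\pi[\alpha]=(D_1[\alpha],\dots,D_{r+1}[\alpha])$. The pattern $\pi$ is \emph{reduced} if its sets are distinct, it has exactly one class $\alpha$, and $\pi[\alpha]=\pi$.
\end{definition}

For $\sigma\in\alpha$ we have $O_\sigma(D_j[\alpha])=O_\sigma(D_j)$. Hence $\pi[\alpha]$ is reduced whenever its sets are distinct. Also, for $i\ge j$, an edge with a parent in $O_\alpha(D_j)$ lies in $D_i[\alpha]$ if and only if it lies in $D_i$. Hence the active edges of $\pi[\alpha]$ are exactly the active edges of $\pi$ with class $\alpha$, and their levels are unchanged.

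\begin{proposition}[Reduction]\label{prop:red}
Let $(h,\rho)\in\K$ and put $\gamma(D)=h(N)-h(D)$. Then
\begin{equation}\label{eq:r0}
\gamma(D)=\sum_{\alpha}\gamma(D[\alpha]),
\end{equation}
where $\alpha$ ranges over the classes of $D$. For $e\in P\setminus D$,
\begin{equation}\label{eq:r1}
\rho_e(P,D)=\rho_e(P[\alpha],D[\alpha])
\end{equation}
if $e$ is active in $(P,D)$ with class $\alpha$. If $e$ is not active, then $\rho_e(P,D)=0$.
\end{proposition}
\begin{IEEEproof}
Let $\alpha$ range over the classes of $(P,D)$, and put $\Delta(X)=\gamma(X)-\sum_\alpha\gamma(X[\alpha])$.

Let $(X,Y)$ be either $(P,D)$ or $(D,D\cap S)$. By (K4), $\rho_e(X[\alpha],Y[\alpha])$ vanishes unless $e\in X$ and $\pa(e)$ meets $O_\alpha(X)$. For a given $e$, this happens for at most one class. So (K3) gives
\begin{equation}\label{eq:term}
\sum_\alpha\rho_e(X[\alpha],Y[\alpha])\le\rho_e(X,Y),\qquad e\in X\cap E.
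\end{equation}
Summing over $e$ and using (K2) gives $\Delta(X)\le\Delta(Y)$.

Next, for any $\beta\subseteq S$, every edge in $N\setminus O_\beta(\emptyset)$ has all its parents in that set. By (K2) and (K4),
\[
h(N\setminus O_\beta(\emptyset))=h(S\setminus\beta).
\]
In particular, $h(N)=h(S)$. Since $(D\cap S)[\alpha]=N\setminus O_\alpha(\emptyset)$, source independence now gives $\Delta(D\cap S)=0$.

Finally, $P[\alpha]$ contains $P\cup(S\setminus\alpha)$. The chain rule and submodularity give
\[
\gamma(P)=h(S|P)\ge\sum_\alpha h(\alpha\,|\,P[\alpha])=\sum_\alpha\gamma(P[\alpha]).
\]
Therefore $0\le\Delta(P)\le\Delta(D)\le\Delta(D\cap S)=0$. So (\ref{eq:term}) is always an equality, which proves the claims about $\rho$. Taking $P=D$ proves (\ref{eq:r0}).
\end{IEEEproof}

\begin{theorem}[Complete characterization]\label{thm:cone}
For every causal structure, the closure of $\mathcal P$ is $\K$. Equivalently, a linear inequality in $(h,\rho)$ follows, for every schedule, from the Shannon inequalities, the functional dependencies and source independence if and only if it follows from (K1)--(K4).
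\end{theorem}

\begin{theorem}[LP bound with cycles]\label{thm:net}
For a network as in Section \ref{sec:net}, let $\R$ be the set of nonnegative rate vectors for which some $(h,\rho)\in\K$ satisfies
\[
h(\sigma)\ge R_\sigma,\qquad \sum_{e\in\ell}h(e)\le c_\ell,\qquad h(\sigma\,|\In(v))=0
\]
for every source $\sigma$, every link $\ell$, and every node $v$ demanding $\sigma$. Then $\R$ is the closure of $\bigcup_T\R_T$.
\end{theorem}

The program has $O(|E|\,2^{|S|}3^{|E|})$ variables. In (K3) it suffices to add one element at a time, so the number of constraints is larger only by a polynomial factor.

\section{Proof of Theorem \ref{thm:cone}}\label{sec:pf1}

Let $b$ be a linear form that is nonnegative on $\mathcal P$. We must show that $b\ge0$ on $\K$.

For a pattern $(P,Q,D)$ and edges $e\in P\setminus Q$, $f\in Q\setminus D$, define
\[
\kappa_{ef}(P,Q,D)=\!\!\sum_{\substack{s<t\\ \omega_s=e,\ \omega_t=f}}\!\! I(s;t\,|\,P^{s-1}\cup Q^{t-1}\cup D^n).
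\]
We first show that $b$ has a proof that is the same for every schedule and uses these sums as its only terms outside the profile. We then realize each point of $\K$ by a function in the linear span of some $\Gamma_\omega$, with every $\kappa_{ef}$ nonnegative.

For a pattern $\pi$ and times $0=t_0\le t_1\le\dots\le t_r\le t_{r+1}=n$, write $\bt=(t_1,\dots,t_r)$ and
\[
C_\pi(\bt)=D_1^{t_1}\cup\dots\cup D_{r+1}^{t_{r+1}}.
\]

\subsection{One proof for all schedules}

\begin{lemma}\label{lem:normal}
There is a nonnegative combination of the forms
\begin{gather*}
h(\sigma|D),\qquad I_h(\sigma;\tau|D),\qquad \rho_e(P,D),\\
\rho_e(P,D)-\rho_e(P\cup\sigma,D\cup\sigma),\qquad \kappa_{ef}(P,Q,D),
\end{gather*}
where $\sigma,\tau\in S$, that equals $b$ on every $\Gamma_\omega$. Its coefficients do not depend on $\omega$.
\end{lemma}
\begin{IEEEproof}
\emph{Step 1: certificates.} Call $C\subseteq V_\omega$ a \emph{prefix set} if it contains, with each message, all earlier messages on the same edge. Profiles depend only on prefix sets. A \emph{step} of $C$ is a source outside $C$, or the first message outside $C$ on some edge. A \emph{basic form} is $H(x|C)$ or $I(x;y|C)$, where $x,y$ are distinct steps of a prefix set $C$. Its \emph{head} is $\{x\}$ or $\{x,y\}$.

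Prefix sets form a product of chains. A function on them with nonnegative basic forms is therefore monotone and submodular, by telescoping. If it vanishes at $\emptyset$, it extends to a polymatroid by replacing each set with the least prefix set containing it. This is the simplest case of the closure reduction of \cite{TCG17}.

The inputs of a message $t$ on $e$ form a prefix set, and on $\Gamma_\omega$ they determine $e^t$. These equations and source independence are linear and involve only prefix sets. Hence the restriction of $\Gamma_\omega$ to prefix sets is cut out of its linear span by the basic forms.

Call a basic form \emph{live} if it does not vanish identically on $\Gamma_\omega$. Let $\Lambda_\omega$ be the set of weights $\lambda\ge0$ on live forms such that $b=\sum_q\lambda(q)q$ on $\Gamma_\omega$. Other forms are given weight zero. By Farkas' lemma, $\Lambda_\omega$ is nonempty. It is compact, since $\lambda(q)\le b(H)/q(H)$ for any $H\in\Gamma_\omega$ with $q(H)>0$.

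Let $\iota:\omega\to\omega'$ be an embedding and $q'$ a basic form on $\omega'$. If its head is not contained in the image of $\iota$, then $q'(\iota_*H)=0$. Otherwise, pulling back its head and conditioning set gives a basic form $\iota^*q'$ with $q'(\iota_*H)=(\iota^*q')(H)$. If $\iota^*q'$ is live, so is $q'$. For live $q$, define
\[
(\iota^*\lambda)(q)=\sum_{q':\ \iota^*q'=q}\lambda(q').
\]
We call the set of these $q'$ the \emph{$\iota$-fibre} of $q$. The map $\iota^*$ is continuous, takes $\Lambda_{\omega'}$ into $\Lambda_\omega$, and respects composition of embeddings.

\emph{Step 2: a coherent choice.} We claim that there are $\lambda_\omega\in\Lambda_\omega$ with
\begin{equation}\label{eq:coh}
\iota^*\lambda_{\omega'}=\lambda_\omega\quad\text{for every embedding }\iota:\omega\to\omega'.
\end{equation}
This is the usual construction of indiscernibles from Ramsey's theorem \cite{Ram30,EM56}.

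Fix $m$. For each $\omega$ of length at most $m$, partition $\Lambda_\omega$ into finitely many cells of diameter at most $1/m$. Let $\Omega$ consist of many rounds, each listing all edges, and choose $\lambda\in\Lambda_\Omega$. A set $U$ of $k\le m$ rounds gives an embedding $\iota_{\omega,U}$ of each word $\omega$ of length $k$: put its $i$th letter in the $i$th round of $U$. Colour $U$ by the cells containing $\iota_{\omega,U}^*\lambda$, for all these $\omega$.

The number of colours does not depend on $\Omega$. If $\Omega$ is long enough, Ramsey's theorem gives $m$ rounds in which subsets of equal size have equal colours. Put $\lambda_\omega=\iota_{\omega,U}^*\lambda$ for any subset $U$ of these rounds of size $|\omega|$. Then (\ref{eq:coh}) holds within $1/m$ for words of length at most $m$. Compactness and a diagonal subsequence prove the claim.

\emph{Step 3: rigidity.} Let $q$ be live, with conditioning set $C$, and let $\iota,\iota':\omega\to\omega'$ agree on its head. We claim that the two fibres of $q$ contain the same forms of positive weight.

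Suppose first that the embeddings differ only at one message $u$, with $\iota(u)<\iota'(u)$. Conditioning sets are prefix sets. So the $\iota'$-fibre is contained in the $\iota$-fibre if $u\in C$, and the reverse holds if $u\notin C$. Both fibres have total weight $\lambda_\omega(q)$, and the claim follows. In general, move each embedding to their pointwise minimum, one message at a time from left to right.

The head of $q$ contains $r\le2$ messages. They divide the other messages into $r+1$ \emph{segments}. If $\lambda_\omega(q)>0$, then within each segment every edge has either all or none of its messages in $C$. To see this, suppose that $u\in C$ and $v\notin C$ lie on the same edge and in the same segment. Repeat that segment twice, and embed $\omega$ using either copy. A form in both fibres would omit the first copy of $v$ from its conditioning set but include the later second copy of $u$. This is impossible. The fibres are thus disjoint and of positive weight, contrary to the claim.

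\emph{Step 4: constant coefficients.} A \emph{type} consists of a pattern $\pi$ of order $r$, edges $e_j$ of level $j$ for $1\le j\le r$, and some sources outside $\pi$, such that there are one or two of these edges and sources in total. Given messages $t_1<\dots<t_r$ on $e_1,\dots,e_r$, the \emph{instance} of the type is the basic form whose head consists of these messages and sources, and whose conditioning set is $C_\pi(t_1-1,\dots,t_r-1)$. An instance pulls back to an instance of the same type under any embedding whose image contains its head.

If every segment contains every edge, distinct types have distinct instances. In that case, by Step 3, every form of positive weight is an instance.

There are finitely many types. So there is a word $z$, containing every edge, such that each type with a live instance has one in $ze_1z\cdots e_rz$, with its head at the displayed letters. It suffices that $z$ contain the segments of one live instance of each such type. Let $c_\theta$ be the weight of this instance of type $\theta$. Put $c_\theta=0$ if $\theta$ has no live instance.

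Now fix $\omega$ and a head. Form $\omega'$ by inserting $z$ before each segment. Both $\omega$ and $ze_1z\cdots e_rz$ embed in $\omega'$ with matching heads. By (\ref{eq:coh}) for the second embedding, the instance of $\theta$ with this head in $\omega'$ has weight $c_\theta$. By (\ref{eq:coh}) for the first, a live form with this head in $\omega$ has weight equal to the sum of $c_\theta$ over the types of which it is an instance.

Forms that are not live vanish on $\Gamma_\omega$. Hence, on $\Gamma_\omega$,
\[
b=\sum_\theta c_\theta\cdot(\text{sum of all instances of }\theta).
\]
These sums are the forms listed in the lemma.
\end{IEEEproof}

\subsection{Functions in the span of $\Gamma_\omega$}

Consider the acyclic graph on $V_\omega$ with arcs from inputs to messages. For $C\subseteq V_\omega$ and a source $\sigma\notin C$, let $U_\sigma(C)$ be the set of variables reached from $\sigma$ by paths avoiding $C$. Two sources $\sigma,\tau\notin C$ are \emph{joined} if some message in $C$ has an input in $U_\sigma(C)$ and an input in $U_\tau(C)$. The \emph{components} of $C$ are the classes of the equivalence relation on $S\setminus C$ that this generates. Put $U_\beta(C)=\bigcup_{\sigma\in\beta}U_\sigma(C)$.

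For an arbitrary real function $G$ on subsets of $V_\omega$, define
\[
g(C)=\sum_{\beta}G(U_\beta(C)),\qquad H_G(C)=g(\emptyset)-g(C),
\]
where $\beta$ ranges over the components of $C$. The next proof adapts the completeness argument for $d$-separation with deterministic nodes \cite{GVP90}.

\begin{lemma}\label{lem:span}
$H_G$ lies in the linear span of $\Gamma_\omega$.
\end{lemma}
\begin{IEEEproof}
Adding to $C$ a message whose inputs lie in $C$ changes neither the sets $U_\sigma(C)$ nor the components. So $H_G$ satisfies the functional dependencies. For $C\subseteq S$ we have $H_G(C)=\sum_{\sigma\in C}G(U_\sigma(\emptyset))$, so it also satisfies source independence.

We next show that each form in (\ref{eq:elem}) either vanishes on $H_G$ or is positive somewhere on $\Gamma_\omega$. For $x\notin C$, let $S_x$ be the union of the components $\beta$ with $x\in U_\beta(C)$. Adding $x$ to $C$ changes reachable sets only for sources in $S_x$, and joins only such sources. Thus $H_G(x|C)=0$ if $S_x$ is empty.

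Suppose that $S_x$ and $S_y$ are disjoint. On the four sets obtained by adding a subset of $\{x,y\}$ to $C$, each component lies inside or outside $S_x$. The contribution to $g$ from those inside does not depend on whether $y$ is added. The contribution from the others does not depend on whether $x$ is added. Hence $I(x;y|C)=0$ for $H_G$.

In the remaining cases, one component $\beta$ reaches all of the head, $\{x\}$ or $\{x,y\}$. Let the sources in $\beta$ be independent fair bits, and let the other sources be constant. A message outside $C$ carries the bits $\sigma\in\beta$ that reach it. A message in $C$ carries $\sigma\oplus\tau$ for all $\sigma,\tau\in\beta$ that it joins. Every message is then a function of its inputs. Given $C$, exactly one bit of uncertainty remains, and every variable in $U_\beta(C)$ reveals it. So the form has value $1$.

Let $H^\circ\in\Gamma_\omega$ be the sum of the entropy functions just constructed. For large $M$, the function $H_G+MH^\circ$ satisfies (\ref{eq:elem}), and so it belongs to $\Gamma_\omega$.
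\end{IEEEproof}

\begin{lemma}\label{lem:red}
The profile of $H_G$ satisfies the conclusions of Proposition \ref{prop:red}. Moreover, $\kappa_{ef}(\pi)=\kappa_{ef}(\pi[\alpha])$ if $e,f$ are both active with class $\alpha$, and $\kappa_{ef}(\pi)=0$ otherwise.
\end{lemma}
\begin{IEEEproof}
Write $C=C_\pi(\bt)$. Every message up to time $t_j$ on an edge of $D_j$ lies in $C$. Following a path therefore gives, for $1\le j\le r+1$,
\begin{equation}\label{eq:path}
u\le t_j,\ \ u\in U_\sigma(C)\quad\Longrightarrow\quad\omega_u\in O_\sigma(D_j).
\end{equation}
Consequently, if a message $u\le t_j$ on an edge of $D_j$ has an input in $U_\sigma(C)$, then $\sigma$ feeds that edge at level $j$. So every component of $C$ lies in a class of $\pi$.

Also by (\ref{eq:path}), no variable of $C_{\pi[\alpha]}(\bt)\setminus C$ is reached from $\alpha$. Hence the components of $C_{\pi[\alpha]}(\bt)$ are exactly the components of $C$ inside $\alpha$, with the same reachable sets. This proves
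\begin{equation}\label{eq:split}
g(C_\pi(\bt))=\sum_\alpha g(C_{\pi[\alpha]}(\bt)).
\end{equation}

Raise $t_j$ from $u-1$ to $u$, keeping the times in order. The set $C$ changes only if $\omega_u$ has level $j$. If $\omega_u$ is not active, then $u$ has no reached input, so $g$ does not change. This observation applies to every pattern, including each $\pi[\alpha]$.

Now $\gamma(D)=g(D^n)$, while $\rho_e$ and $\kappa_{ef}$ are sums of first and mixed second differences of $g(C_\pi(\bt))$. Taking these differences in (\ref{eq:split}) proves the lemma.
\end{IEEEproof}

\subsection{Realizing a point of $\K$}

Let $z$ be a word in which every ordered pair of edges occurs as consecutive letters. Put $w=|z|$ and $L=(|E|+2)w$. Let $\omega$ consist of many copies of $z$, so that any $w$ consecutive letters contain every edge.

Call $\bt$ \emph{$d$-spaced} if $t_{j+1}-t_j>d$ for $0\le j\le r$. For a reduced pattern, call $\bt$ \emph{marked} if it is $6L$-spaced and, for $1\le j\le r$, both $\omega_{t_j}$ and $\omega_{t_j+1}$ are active edges of level $j$. We take $\omega$ long enough that marked times exist for every prescribed choice of these active edges.

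\begin{lemma}\label{lem:iso}
Let $\pi$ be reduced of order $r$, and let $\bt$ be marked. By changing one value of $G$, we can change $g(C_\pi(\bt))$ arbitrarily without changing $g(C_{\pi'}(\bt'))$ for any other $(\pi',\bt')$ with $\pi'$ reduced of order at most $r$.
\end{lemma}
\begin{IEEEproof}
We begin with two facts about any reduced pattern, with class $\alpha$, and any times $\bt$. Write $C=C_\pi(\bt)$.

If an edge $k$ lies in $O_\sigma(D_{j+1})$, where $0\le j\le r$, then all its messages after time $t_j+|E|w$ lie in $U_\sigma(C)$. Indeed, follow a simple path from $\sigma$ to $k$, choosing successive messages after $t_j$. Together with (\ref{eq:path}), this gives the following.
\begin{itemize}
\item[(a)] Let $\beta$ be a component of $C$ and $k$ an edge. The last message on $k$ outside $U_\beta(C)$, taken to be $0$ if there is none, is within $L$ of some $t_j$ with $0\le j\le r+1$. If $\beta=\alpha$, we may take $j$ to be the level of $k$.
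\item[(b)] If $\bt$ is $L$-spaced and $\sigma$ feeds $e$ at level $j$, then every message on $e$ after time $t_j-w$ has an input in $U_\sigma(C)$.
\end{itemize}
For (a), take the least $j$ with $k\in O_\beta(D_{j+1})$, or $j=r+1$ if there is none. For (b), apply the preceding observation to a parent of $e$ in $O_\sigma(D_j)$, unless that parent is $\sigma$ itself.

By (b), if $\bt$ is $L$-spaced, the last message on $e$ up to time $t_j$ joins all sources feeding $e$ at level $j$. So $\alpha$ is then the only component of $C$.

Now let $\bt$ be marked and put $U^*=U_\alpha(C_\pi(\bt))$. Then $g(C_\pi(\bt))=G(U^*)$. Suppose that also $U^*=U_\beta(C_{\pi'}(\bt'))$, where $\pi'$ is reduced of order $r'\le r$ and $\beta$ is a component. It suffices to show that $(\pi',\bt')=(\pi,\bt)$.

Each level $1,\dots,r$ of $\pi$ contains an edge. By (a), each of $t_1,\dots,t_r$ is within $2L$ of one of the times for $\pi'$. Since $\bt$ is $6L$-spaced, this forces $r'=r$ and $|t_j-t'_j|\le2L$ for all $j$. So $\bt'$ is $L$-spaced, and $\beta$ is the class of $\pi'$. Both classes equal $U^*\cap S$. By (a) again, every edge has the same level in the two patterns. Thus $\pi'=\pi$.

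If $t'_j<t_j$, then by (b) the message $t_j$ lies in $U_\alpha(C_\pi(\bt'))$, although it is not in $U^*$. If $t'_j>t_j$, the message $t_j+1$ lies in $U^*$ but not in $U_\alpha(C_\pi(\bt'))$. Hence $\bt'=\bt$.
\end{IEEEproof}

\begin{lemma}\label{lem:real}
For every $(h,\rho)\in\K$ there is a function $G$ such that $H_G$ has profile $(h,\rho)$ and all its sums $\kappa_{ef}$ are nonnegative.
\end{lemma}
\begin{IEEEproof}
Start with $G=0$ and treat the reduced patterns in increasing order. By Lemmas \ref{lem:red} and \ref{lem:iso}, the changes made for one pattern preserve everything already arranged.

\emph{Order 0.} Make $g(D^n)=\gamma(D)$ for each reduced $D$. Equation (\ref{eq:r0}) holds both for the given point and for $H_G$. So $g(D^n)=\gamma(D)$ for all $D$, and hence $H_G(D^n)=h(D)$.

\emph{Order 1.} Let $\pi=(P,D)$ be reduced. For both the given point and $H_G$, the values $\rho_e(P,D)$ vanish on inactive edges and sum to $h(P)-h(D)$. Let $e,e'$ be distinct active edges, and choose a marked $t$ with $\omega_t\omega_{t+1}=ee'$. Adding $a$ to $g(C_\pi(t))$ subtracts $a$ from $\rho_e(P,D)$ and adds $a$ to $\rho_{e'}(P,D)$. These transfers let us match the given values. By Proposition \ref{prop:red} and Lemma \ref{lem:red}, the whole profile then matches.

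\emph{Order 2.} Let $\pi=(P,Q,D)$ be reduced, and consider the matrix $\kappa_{ef}(\pi)$. Telescoping in each time gives
\begin{align*}
\sum_{f}\kappa_{ef}(\pi)&=\rho_e(P,D)-\rho_e(P,Q),\\
\sum_{e}\kappa_{ef}(\pi)&=\rho_f(Q,D)-\rho_f(P,D).
\end{align*}
Both are nonnegative by (K3). Rows and columns of inactive edges vanish. There is therefore a nonnegative matrix with the same row and column sums, supported on active edges. Take the product of the row sum and the column sum divided by the total, or zero if the total is zero.

Choose marked $(s,t)$ with $\omega_s\omega_{s+1}=ee'$ and $\omega_t\omega_{t+1}=ff'$. Adding $a$ to $g(C_\pi(s,t))$ adds
\[
a\,(\mathbf 1_e-\mathbf 1_{e'})(\mathbf 1_f-\mathbf 1_{f'})^{\mathsf T}
\]
to the matrix. These matrices span all matrices on the active edges with zero row and column sums. So we can make $\kappa_{ef}(\pi)$ nonnegative for every reduced $\pi$. Lemma \ref{lem:red} extends this to every pattern.
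\end{IEEEproof}

To finish, let $(h,\rho)\in\K$ and take $H_G$ from Lemma \ref{lem:real}. The identity in Lemma \ref{lem:normal} is linear, so by Lemma \ref{lem:span} it holds at $H_G$. Its first four kinds of terms are nonnegative by (K1) and (K3), and the last kind is nonnegative by construction. Thus $b(h,\rho)\ge0$. Since $\mathcal P$ is a convex cone contained in the closed cone $\K$, the separation theorem proves Theorem \ref{thm:cone}.

\section{Proof of Theorem \ref{thm:net}}\label{sec:pf2}

Take a polymatroid certifying a point of $\R_T$, and list its symbols in order of time. This gives a member of some $\Gamma_\omega$. Its profile, divided by $T$, certifies the same point of $\R$. The set $\R$ is a polyhedron, so it contains the closure of $\bigcup_T\R_T$.

Conversely, let $(h,\rho)$ certify $(R_\sigma)\in\R$, and let $\varepsilon>0$. By Theorem \ref{thm:cone}, there is $H\in\Gamma_\omega$ with $|H(D^n)-h(D)|\le\varepsilon$ for all $D$. Its encoding and independence constraints are exact. We restore the other constraints in three steps.

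\subsection{Decoding}

Suppose that $v$ demands $\sigma$. Then $H(\sigma\,|\In(v)^n)\le2\varepsilon$. Adjoin $z$ by (\ref{eq:ext}), with $Y=\{\sigma\}$ and $a=2\varepsilon$. Append copies of $z$ to the schedule along a simple path to $v$ from a node where $\sigma$ is available. Now $v$ decodes $\sigma$ exactly.

Do this for each of the $d$ demands, and let $n$ denote the new length. The transcript of each edge $e$ has entropy at most $h(e)+\eta$, where $\eta=(2d+1)\varepsilon$.

\subsection{Message sizes}

For each message $t$, on an edge $e$, adjoin $z_t$ by (\ref{eq:ext}) with $Y=e^t$ and $a=H(e^t|e^{t-1})$. By induction, $e^t$ and $\{z_u:u\in e^t\}$ are functions of each other. Replacing each message $t$ by $z_t$ thus preserves all encoding and decoding constraints. The chain rule gives
\begin{equation}\label{eq:load}
\sum_{t:\,\omega_t=e}H(z_t)\le h(e)+\eta.
\end{equation}

\subsection{Pipelining}

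For $k=0,\dots,M-1$, take a copy of this polymatroid that places $z_t$ on the symbol $(\omega_t,t+k)$ and makes all other symbols constant. Add these $M$ polymatroids, and let $T=n+M-1$.

The sum satisfies the independence, encoding and decoding constraints for $T$ steps. Source $\sigma$ has entropy at least $M(R_\sigma-\varepsilon)$. By (\ref{eq:load}), each symbol on $e$ has entropy at most $h(e)+\eta$. Multiplying by $\mu=\min_\ell c_\ell/(c_\ell+2\eta)$ restores the capacity constraints. Therefore $\R_T$ contains the vector with coordinates
\[
\mu\,\frac{M}{n+M-1}\,\max\{R_\sigma-\varepsilon,0\}.
\]
Letting $M\to\infty$ and then $\varepsilon\to0$ proves Theorem \ref{thm:net}.

\section{Applications and Future work}\label{sec:app}

The region $\R$ is an outer bound on the capacity region with vanishing error. Indeed, the normalized profiles of codes lie in $\K$, and Fano's inequality gives the decoding constraints in the limit. For rational capacities and weights, the maximum weighted sum rate over $\R$ can be computed in time $2^{O(|S|+|E|)}$ times a polynomial in the input length. For an acyclic network, $\R$ is the usual LP bound: (K2) and (K4) give $h(e|\pa(e))=0$, and conversely a topological order of the edges is a schedule.

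Projecting $\K$ onto $h$ solves the Shannon-type version of the enumeration problem in \cite{BK10}.

\begin{corollary}
For every causal structure, the linear inequalities among sources and complete transcripts that hold on every $\Gamma_\omega$ are generated by a finite, computable list.
\end{corollary}

For example, in the structure of Proposition \ref{prop:two}, write $XY$ for $\{X,Y\}$. Conditions (K2)--(K4) give
\begin{align*}
h(XY)&=\rho_X(XY,\emptyset)+\rho_Y(XY,\emptyset)\\
&\ge\rho_X(XYZ,Z)+\rho_Y(XYW,W)\\
&=h(XY|Z)+h(XY|W).
\end{align*}
This is the causality inequality for the two-edge cycle \cite{HKNW07,BK10}. It excludes the assignment $X=Y=W\oplus Z$, which satisfies both functional dependencies between complete transcripts.

The proof also gives the analogue of the closed-set coordinates of \cite{TCG17}.

\begin{corollary}
A point of $\K$ is determined by $\gamma(D)$ for reduced $D$ and by $\rho_e(P,D)$ for reduced $(P,D)$ and active $e$. All linear relations among these coordinates on $\K$ follow from (K2) for reduced $(P,D)$, after substituting (\ref{eq:r0}).
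\end{corollary}
\begin{IEEEproof}
The first claim is Proposition \ref{prop:red}. The first two stages in the proof of Lemma \ref{lem:real} attain arbitrary real values subject to these relations. By Lemma \ref{lem:span}, the resulting profiles lie in the span of $\K$.
\end{IEEEproof}

Our results concern Shannon-type reasoning on the sources and transmitted symbols. They do not cover non-Shannon inequalities or additional auxiliary variables, and we do not claim that $\R$ is achievable. Three questions remain. The list (K1)--(K4) is complete but redundant, and a minimal sublist in the sense of \cite{TCG17} is not determined here. The use of Ramsey's theorem gives no useful rate at which $\R_T$ approaches $\R$. Finally, Proposition \ref{prop:two} shows that exact independence constraints on transcripts, such as perfect secrecy, need a separate treatment.

\end{document}
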